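# Minimal Randomness of the Measurement Matrix for Regression with Dense Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear regression tolerates any outlier fraction below one when the measurement matrix is Gaussian and independent of the outliers. We determine how much of this randomness is needed. The $n\times p$ matrix is drawn from a public list of $M$ matrices of bounded power. The additive outliers may depend on the list, but not on the draw or on the Gaussian noise. The noise variance $\sigma^2$ and the outlier fraction $1-\alpha$ are known. For $n/p$ large, we find the exact confidence threshold for bounded error, over all lists and all estimators. In particular, the breakdown point for confidence above one half is $1-2^{-M}$. Below the threshold, the minimax error is $\sigma\sqrt{p/n}+\sigma/\sqrt{M\log(2+n/(Mp))}$, up to factors depending on $\alpha$ and the confidence. Thus a bounded number of matrices gives consistency, whereas the $\sqrt n$-rate needs order $n/p$ matrices. At fixed confidence above one half and small $\alpha$, bounded error takes order $\log(1/\alpha)$ matrices for the best estimator, but order $1/\alpha^2$ for the Huber estimator.**

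***Index Terms*—Breakdown point, dense outliers, Huber estimator, minimax lower bounds, randomized design.**

## I. Introduction

An estimator that faces a majority of outliers needs some way to tell the true fit from a planted one. A random measurement matrix provides one, because outliers that are chosen without seeing the matrix cannot imitate a signal.

Consider the model

$$\mathbf y=\mathbf D\boldsymbol\omega_0+\mathbf o+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n),\tag{1}$$

where $\mathbf D\in\mathbb R^{n\times p}$ is known to the estimator and at least $\alpha n$ entries of $\mathbf o$ vanish. The Huber estimate minimizes

$$\sum_{i=1}^n\rho(y_i-\mathbf d_i^{\mathrm T}\boldsymbol\omega),\qquad \rho(t)=\begin{cases}t^2,&|t|\le\lambda/2,\\ \lambda|t|-\lambda^2/4,&|t|>\lambda/2,\end{cases}\tag{2}$$

where $\mathbf d_i^{\mathrm T}$ is the $i$th row of $\mathbf D$. Tsakonas, Jaldén, Sidiropoulos and Ottersten [1] proved that it is $\sqrt n$-consistent for every $\alpha>0$ if $\mathbf D$ is standard Gaussian and $\mathbf o$ is independent of $(\mathbf D,\mathbf e)$. They attributed the passage beyond the breakdown point $1/2$ to this independence, and conjectured that the assumption on $\mathbf D$ can be weakened.

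Later work gave other estimators [2], [3], the error bound $O(\sigma\sqrt{p/n}/\alpha)$ for the Huber estimate when $n\gtrsim p/\alpha^2$ [4], and extensions to more general row distributions [5]. These results use fresh randomness in every measurement. The fixed-matrix theorem of [4] places that randomness in the errors, which must be independent and symmetric.

Guarantees are weaker when the outliers may depend on the matrix. For the location model with a fixed outlier fraction below $1/2$, Kotekal and Gao [6] obtained the minimax error $\sigma/\sqrt{\log n}$. Diakonikolas *et al.* [7] found a similar logarithmic rate for Gaussian regression with a small fraction of randomly located, covariate-dependent outliers. With a majority of malicious outliers, one settles for a list of candidates [8], [9].

This paper studies the range between a fixed matrix and a fully random one. We let $\mathbf D$ take $M$ values and find both the breakdown point and the minimax rate as functions of $M$. The lower bounds hold for every such distribution of bounded power, so they limit how far the assumption of [1] can be weakened. The upper bounds use $M$ scaled Gaussian matrices, drawn once and made public.

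In coding theory, Ahlswede [10] showed that a random code can be replaced by a small ensemble, and short keys are used to select a message from a list in [11], [12]. Those results concern finite message sets. We follow the same list-then-select principle for a real, unbounded, linearly encoded parameter. Our main observation is that the selection problem is then equivalent to leave-one-out prediction on a one-inclusion graph [13], [14].

*Notation:* We write $[M]=\{1,\dots,M\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a vector with $M$ coordinates or blocks, the subscript $-j$ deletes the $j$th, and $\mathcal A_{-j}=\{\mathbf a_{-j}:\mathbf a\in\mathcal A\}$. The standard Gaussian density is $\varphi$. Logarithms are natural unless a base is shown. Unnumbered constants $c,C>0$ may change between occurrences.

## II. Main Contribution and Context

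Fix $\alpha,v\in(0,1)$ and $\sigma>0$, and put $k=\lceil\alpha n\rceil$ and $N=\lfloor1/\alpha\rfloor$. An outlier vector is *admissible* if it has at least $k$ zero entries.

An *$M$-design* consists of matrices $\mathbf D_1,\dots,\mathbf D_M\in\mathbb R^{n\times p}$ with $\|\mathbf D_j\|_F^2\le np$, and a random *key* $J\in[M]$ independent of $\mathbf e$. The bound $np$ is the mean power of the matrix in [1]. The data follow (1) with $\mathbf D=\mathbf D_J$. An estimator observes $(J,\mathbf y)$, knows the design, $\alpha$ and $\sigma$, and may be randomized.

Let $R_M$ be the infimum of the radii $r>0$ for which some $M$-design and some estimator satisfy

$$\Pr(\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|\le r)\ge1-v\quad\text{for all }\boldsymbol\omega_0\in\mathbb R^p\text{ and all admissible }\mathbf o.\tag{3}$$

If there is no such radius, $R_M=\infty$. By conditioning, (3) also covers random $(\boldsymbol\omega_0,\mathbf o)$ independent of $(J,\mathbf e)$.

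The answer is governed by the combinatorial quantity

$$s(M,N)\triangleq\min_{\mathcal A\subset\mathbb Z^M,\ 1\le|\mathcal A|\le N}\ \frac1M\sum_{j=1}^M\frac{|\mathcal A_{-j}|}{|\mathcal A|},\tag{4}$$

where $|\mathcal A_{-1}|=1$ if $M=1$.

**Theorem 1:**

(a) *If $1-v>s(M,\lfloor n/k\rfloor)$, then $R_M=\infty$.*

(b) *There are $c,C>0$, depending only on $\alpha$ and $v$, such that whenever $1-v<s(M,N)$ and $n\ge Cp$,*

$$c\,\Delta\le R_M\le C\Delta,\qquad \Delta\triangleq\sigma\sqrt{\frac pn}+\frac{\sigma}{\sqrt{M\log\big(2+\frac{n}{Mp}\big)}}.\tag{5}$$

*The lower bound holds for all $n$, $p$ and $M$.*

(c) *The threshold satisfies*

$$s(M,N)\ge N^{-1/M}\qquad\text{and}\qquad s(M,N)\ge1-\frac{\log_2N}{2M}.\tag{6}$$

*The first bound is an equality if $N$ is the $M$th power of an integer. The second is an equality if $N=2^t$ for an integer $t\le M$.*

The thresholds in (a) and (b) coincide when $\lfloor n/k\rfloor=N$. This holds if $\alpha n$ is an integer, and it holds for all large $n$ if $1/\alpha$ is not an integer.

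*Relation with the breakdown point:* Suppose that we ask for bounded error with some confidence greater than $1/2$, for large $n/p$. By Theorem 1, this is possible if $\alpha>2^{-M}$ and impossible if $\alpha<2^{-M}$. In this sense the optimal breakdown point with $M$ matrices is exactly

$$1-2^{-M}.$$

One matrix gives the classical value $1/2$, and a single coin toss raises it to $3/4$. For $v<1/2$ and integer $\alpha n$, confidence $1-v$ requires $M\ge\lfloor\log_2N\rfloor/(2v)$, and any $M>(\log_2N)/(2v)$ suffices for large $n/p$.

*Relation with the oracle rate:* It was observed in [1] that dense outliers leave the rate of the oracle Cramér–Rao bound intact. By (5), for fixed $\alpha$ and $v$, the rate $\sigma\sqrt{p/n}$ is attainable precisely when $M$ is at least of order $n/p$. It therefore costs $\log_2(n/p)+O(1)$ key bits. Consistency as $n/p\to\infty$ costs only $O(1)$ bits, but with so few bits the best error is of order $\sigma/\sqrt{\log(n/p)}$.

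The Huber estimator needs exponentially more matrices than the best estimator to avoid breakdown.

**Theorem 2:**

(a) *Let $\alpha n\ge1$. For every $M$-design, every $\lambda>0$ and every $r>0$, there is an admissible $\mathbf o$ such that*

$$\Pr\big(\text{all minimizers of (2) lie within distance }r\text{ of }\boldsymbol\omega_0\big)\le22\,\alpha\sqrt M.$$

(b) *There is an absolute constant $C_2$ with the following property. If $C_2/(v\alpha^2)\le M\le n/p$ and $\lambda=4\sigma$, then for some $M$-design and every admissible $\mathbf o$, with probability at least $1-v$ all minimizers of (2) lie within $505\,\sigma/(\alpha\sqrt{vM})$ of $\boldsymbol\omega_0$.*

For fixed $v$, the choice $M=\lfloor n/p\rfloor$ in (b) recovers the error bound of [4], including its dependence on $\alpha$.

## III. Proof of Theorem 1

We first study $s(M,N)$, then prove the two lower bounds, and finally construct the estimator. By scaling, we take $\sigma=1$ in all proofs. Let

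$$\mathbf B=[\mathbf D_1\ \cdots\ \mathbf D_M]\in\mathbb R^{n\times m},\qquad m=Mp,$$

and denote the rows of $\mathbf B$ by $\mathbf b_i^{\mathrm T}$. We use two standard facts [18, Ch. 7–8].

**(F1)** A standard Gaussian $n\times m$ matrix with $m\le n$ has operator norm at most $3\sqrt n$ with probability at least $1-\exp(-n/2)$.

**(F2)** For independent random points $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^d$,

$$\mathbb E\sup_H\Big|\frac1n\sum_{i}\big(\mathbb I(\mathbf z_i\in H)-\Pr(\mathbf z_i\in H)\big)\Big|\le C\sqrt{d/n},$$

where $H$ ranges over half-spaces and $C$ is absolute. This is the Vapnik–Chervonenkis bound. Its proof by symmetrization and chaining does not require identical distributions.

### A. The threshold and part (c)

The first inequality in (6) follows from the Loomis–Whitney inequality [15], and sums of projections as in (4) are studied in [16]. We include the usual entropy argument, which gives both inequalities.

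Let $\mathbf a$ be uniform on $\mathcal A$, and let $q_j$ count the points of $\mathcal A$ that agree with $\mathbf a$ outside coordinate $j$. Then $\mathbb E[1/q_j]=|\mathcal A_{-j}|/|\mathcal A|$, and the chain rule gives

$$\sum_j\mathbb E\log q_j=\sum_jH(a_j\mid\mathbf a_{-j})\le H(\mathbf a)\le\log N.$$

Jensen's inequality yields the first bound in (6). The second follows because $1/q\ge1-\frac12\log_2q$ for every positive integer $q$. The sets $[q]^M$ and $\{0,1\}^t\times\{0\}^{M-t}$ give the two equality cases. This proves (c).

The next lemma is a form of the one-inclusion prediction strategy [13], [14].

**Lemma 1:** *Let $\mathcal A\subset\mathbb Z^M$ with $1\le|\mathcal A|\le N$, and let $J$ be uniform on $[M]$. There is a randomized rule which, for every $\mathbf a\in\mathcal A$, recovers $a_J$ from $(J,\mathbf a_{-J})$ with probability at least $s(M,N)$.*

*Proof:* By the minimax theorem for finite games, it suffices to achieve this probability against each prior $\mu$ on $\mathcal A$. Put $\mathcal A^t=\{\mathbf a:\mu(\mathbf a)>t\}$. The maximum a posteriori rule succeeds with probability

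$$\frac1M\sum_j\sum_{\mathbf c\in\mathcal A_{-j}}\max_{\mathbf a:\,\mathbf a_{-j}=\mathbf c}\mu(\mathbf a)=\int_0^\infty\frac1M\sum_j|(\mathcal A^t)_{-j}|\,dt\ge s(M,N)\int_0^\infty|\mathcal A^t|\,dt.$$

The last integral equals one. ∎

### B. Breakdown: part (a)

Fix a design, an estimator and $r>0$. Let $\mathcal A\subset\{0,\dots,Q\}^M$ attain $s\triangleq s(M,\lfloor n/k\rfloor)$. Averaging over permutations of the coordinates shows that, after one such permutation,

$$\sum_j\Pr(J=j)\,|\mathcal A_{-j}|/|\mathcal A|\le s.$$

Choose $\mathbf u\in\mathbb R^p$ with $\|\mathbf u\|=3r$, and assign disjoint sets of $k$ rows to the points of $\mathcal A$. Let $\mathbf z\in\mathbb R^n$ agree with $\sum_ja_j\mathbf D_j\mathbf u$ on the rows assigned to $\mathbf a$, and vanish on unassigned rows.

Draw $\mathbf a$ uniformly from $\mathcal A$ and, independently, $W$ uniformly from $[T]$. Set

$$\mathbf o=\mathbf z-\sum_ja_j\mathbf D_j\mathbf u,\qquad\boldsymbol\omega_0=W\mathbf u.$$

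The vector $\mathbf o$ is admissible, since it vanishes on the rows assigned to $\mathbf a$. When $J=j$,

$$\mathbf y=\mathbf z-\sum_{l\ne j}a_l\mathbf D_l\mathbf u+(W-a_j)\mathbf D_j\mathbf u+\mathbf e.$$

The law of $\mathbf y$ thus depends on $(\mathbf a,W)$ only through $(\mathbf a_{-j},W-a_j)$, which takes at most $|\mathcal A_{-j}|(T+Q)$ values.

Distinct pairs $(\mathbf a,W)$ that share a value have different $W$. Their balls of radius $r$ around $W\mathbf u$ are disjoint, so their success probabilities sum to at most one. The average success probability is therefore at most $s\,(T+Q)/T$, which is less than $1-v$ for large $T$. Hence (3) fails for every $r$.

### C. The lower bound in (5)

The outliers will hide a small shift in the range of every $\mathbf D_j$ at once. As in [6], we match characteristic functions at low frequencies. We need a whole family of matched laws, with a divergence bound that is quadratic in the shift.

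**Lemma 2:** *There are absolute constants $c_0\in(0,1]$ and $C_0$, with $C_0c_0^2\le1$, such that the following holds. For $\eta\in(0,1/2)$, $K\ge1$ and $\tau=c_0\eta/K$, there are probability measures $\nu_\theta$, $|\theta|\le\tau$, with $\nu_\theta(\{\theta\})=1-\eta$ and*

$$\mathrm{KL}(\nu_\theta*\varphi\,\|\,\nu_{\theta'}*\varphi)\le C_0\,\eta^{-1}\exp(-K^2/2)\,(\theta-\theta')^2.\tag{7}$$

*Proof:* Fix a real even Schwartz function $\chi$ whose Fourier transform $\hat\chi$ equals one on $[-1,1]$. Put

$$\chi_K(t)=K\chi(Kt),\qquad\gamma_K(t)=\frac{K}{\pi(1+K^2t^2)}.$$

For all sufficiently small $c_0$, the mean value theorem gives

$$|\chi_K(t-\theta)-\chi_K(t)|\le CK|\theta|\,\gamma_K(t)\le\tfrac\eta2\,\gamma_K(t).$$

It follows that

$$\nu_\theta=(1-\eta)\delta_\theta+\Big[\eta\gamma_K(t)-(1-\eta)\big(\chi_K(t-\theta)-\chi_K(t)\big)\Big]dt$$

is a probability measure.

Let $f_\theta=\nu_\theta*\varphi$. Since $\gamma_K\ge\gamma_1/K$, we have $f_\theta(t)\ge c\eta/(K(1+t^2))$. Moreover, with $\zeta=\varphi-\chi_K*\varphi$,

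$$f_\theta(t)-f_{\theta'}(t)=(1-\eta)\big(\zeta(t-\theta)-\zeta(t-\theta')\big).$$

We bound KL by the chi-square divergence, and apply Cauchy–Schwarz using $|\theta|,|\theta'|\le1$. This gives

$$\mathrm{KL}(f_\theta\|f_{\theta'})\le\frac{CK}{\eta}(\theta-\theta')^2\int(1+t^2)\,\zeta'(t)^2\,dt.$$

The Fourier transform of $\zeta'$ is $\mathrm i\xi(1-\hat\chi(\xi/K))\exp(-\xi^2/2)$. Both it and its derivative vanish on $[-K,K]$ and are bounded by $C(1+\xi^2)\exp(-\xi^2/2)$. By Plancherel's theorem, the integral is at most $CK^3\exp(-K^2)$.

This proves (7) with $C_0$ independent of $c_0$. Finally, decrease $c_0$ until $C_0c_0^2\le1$. ∎

We also use a form of Fano's inequality. Suppose that $\boldsymbol\omega_0$, given side information $U$, is Gaussian with covariance $\beta^2\mathbf I_p$, and that $I(\boldsymbol\omega_0;\mathbf w\mid U)\le p$. Then every estimator based on $(U,\mathbf w)$ satisfies

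$$\Pr(\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|\le r)\ge\frac{1-v}2\quad\Longrightarrow\quad r^2\ge\frac{p\beta^2}{3}\exp\Big(-\frac8{1-v}\Big).\tag{8}$$

Indeed, multiplying the volume of a ball of radius $r$ by the maximal density shows that its probability given $U$ is at most $(3r^2/(p\beta^2))^{p/2}$. By data processing, the success probability $P$ then obeys

$$P\cdot\frac p2\log\frac{p\beta^2}{3r^2}\le p+\log2\le2p,$$

which gives (8).

Now suppose that (3) holds. First take $\mathbf o=\mathbf 0$, $\boldsymbol\omega_0\sim\mathcal N(\mathbf 0,\mathbf I_p/n)$, $U=J$ and $\mathbf w=\mathbf y$. The information is at most $\frac12\mathbb E\|\mathbf D_J\boldsymbol\omega_0\|^2\le p/2$, so (8) gives $r\ge c\sqrt{p/n}$.

For the second term of $\Delta$, set

$$\eta=\frac{1-\alpha}4,\qquad K^2=2\log\Big(2+\frac n{Mp}\Big),\qquad\tau=\frac{c_0\eta}K,\qquad\beta^2=\frac{\eta\tau^2}{2Mp}.$$

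Draw $\boldsymbol\omega_0,\mathbf x_1,\dots,\mathbf x_M$ independently from $\mathcal N(\mathbf 0,2\beta^2\mathbf I_p)$. Put $\mathbf t=\sum_j\mathbf D_j\mathbf x_j$, and let $\theta_i$ be $t_i$ clipped to $[-\tau,\tau]$. Given these variables, draw $z_i\sim\nu_{\theta_i}$ independently, and set $\mathbf o=\mathbf z-\mathbf t$. The construction is independent of $(J,\mathbf e)$.

The expected number of nonzero entries of $\mathbf o$ is at most

$$\eta n+\mathbb E\|\mathbf t\|^2/\tau^2\le2\eta n=(1-\alpha)n/2.$$

By Markov's inequality, $\mathbf o$ is admissible with probability at least $1/2$. The estimator therefore succeeds with probability at least $(1-v)/2$.

Reveal $U=(J,\mathbf x_{-J},\boldsymbol\omega_0-\mathbf x_J)$ and $\mathbf w=\mathbf z+\mathbf e$. These determine the data, because

$$\mathbf y=\mathbf D_J(\boldsymbol\omega_0-\mathbf x_J)-\sum_{j\ne J}\mathbf D_j\mathbf x_j+\mathbf w.$$

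Given $U$, both $\boldsymbol\omega_0$ and $\mathbf x_J$ are Gaussian with covariance $\beta^2\mathbf I_p$. Given $(U,\boldsymbol\omega_0)$, the $w_i$ are independent with densities $f_{\theta_i}$.

Let $\bar\theta_i$ be the clipped value of $\mathbb E[t_i\mid U]$. Clipping is 1-Lipschitz, so $\sum_i\mathbb E(\theta_i-\bar\theta_i)^2\le\beta^2np$. By (7),

$$I(\boldsymbol\omega_0;\mathbf w\mid U)\le\sum_i\mathbb E\,\mathrm{KL}(f_{\theta_i}\|f_{\bar\theta_i})\le C_0\tau^2\,\frac n{2M}\exp(-K^2/2)\le p.$$

Now (8) gives $r^2\ge c/(MK^2)$. Together with the first bound, this proves $R_M\ge c\Delta$.

### D. A list that does not depend on the key

The estimator begins by regressing on all $M$ matrices, including those that were not used. The kernel below is Jin's [17], and the packing argument follows the use of anti-concentration in [8], [9].

**Lemma 3:** *For each $\delta\in(0,1)$ there is $C_1=C_1(\alpha,\delta)\ge3$ with the following property. If $n\ge C_1m$, there are a matrix $\mathbf B\in\mathbb R^{n\times m}$ with $\|\mathbf B\|\le\sqrt n$, and a measurable map $\mathcal L$ from $\mathbb R^n$ to ordered lists of at most $N$ points of $\mathbb R^m$, such that:*

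(i) *$\mathcal L(\mathbf y+\mathbf B\mathbf x)=\mathcal L(\mathbf y)+\mathbf x$ for all $\mathbf y$ and $\mathbf x$.*

(ii) *For every admissible $\mathbf o$, with probability at least $1-\delta$ the list $\mathcal L(\mathbf o+\mathbf e)$ contains a point of norm at most $\varepsilon\triangleq C_1/\sqrt{\log(n/m)}$.*

*Proof:* Since $(N+1)\alpha>1$, we can fix $\gamma>0$ with

$$(N+1)(\alpha-2\gamma)>1+2\gamma.\tag{9}$$

Put $\eta=\gamma/(N+1)^3$, and let $3\mathbf B$ be standard Gaussian. For a unit vector $\mathbf u$, we have $\Pr(|\mathbf b_i^{\mathrm T}\mathbf u|\le\eta/6)\le\eta/2$. By (F1), (F2) and Markov's inequality, for large $C_1$ there is a realization with $\|\mathbf B\|\le\sqrt n$ and

$$\big|\{i:|\mathbf b_i^{\mathrm T}\mathbf u|\le\eta\|\mathbf u\|/6\}\big|\le\eta n\qquad\text{for all }\mathbf u\ne\mathbf 0.\tag{10}$$

Fix this realization. By (10), it has full column rank.

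Let $K^2=\frac14\log(n/m)$, and define

$$h(t)=\int_{-1}^1(1-|\xi|)\exp(K^2\xi^2/2)\cos(K\xi t)\,d\xi,\qquad g(t)=\Big(\frac{\sin(Kt/2)}{Kt/2}\Big)^2.$$

Then $\mathbb E\,h(t+e_i)=g(t)$. Also $g(0)=1$ and $0\le g(t)\le\min\{1,4/(Kt)^2\}$.

Put $w(\xi)=\xi(1-|\xi|)_+\exp(K^2\xi^2/2)$. After rescaling $t$ by $K$, Cauchy–Schwarz with weight $1+t^2$ and Plancherel's theorem give

$$\|h'\|_{L^1}\le C\big(\|w\|_{L^2}+\|w'\|_{L^2}\big)\le C\exp(K^2).\tag{11}$$

Define

$$F_{\mathbf y}(\mathbf x)=\frac1n\sum_ih(y_i-\mathbf b_i^{\mathrm T}\mathbf x),\qquad\mathcal T=\{\mathbf x:F_{\mathbf y}(\mathbf x)>\alpha-\gamma\}.$$

Let $\mathbf B^+$ be the pseudoinverse of $\mathbf B$. Scan the points $\mathbf B^+\mathbf y+\mathbf q$, with $\mathbf q$ running through a fixed enumeration of $\mathbb Q^m$. Keep a point if it lies in $\mathcal T$ and is farther than $\varepsilon$ from all points already kept. Stop if $N$ points have been kept. The kept points form $\mathcal L(\mathbf y)$. This map is measurable and satisfies (i).

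For (ii), let $\mathbf y=\mathbf o+\mathbf e$. The mean of $F_{\mathbf y}(\mathbf x)$ is

$$\bar F(\mathbf x)=\frac1n\sum_ig(o_i-\mathbf b_i^{\mathrm T}\mathbf x).$$

Since $h$ vanishes at infinity, $h(t)=\int h'(u)\,\mathbb I(t>u)\,du$. Applying (F2) to the points $(y_i,\mathbf b_i)$ and using (11), we obtain

$$\mathbb E\sup_{\mathbf x}|F_{\mathbf y}(\mathbf x)-\bar F(\mathbf x)|\le C\exp(K^2)\sqrt{m/n}=C(m/n)^{1/4}.$$

For large $C_1$, the supremum is less than $\gamma$ with probability at least $1-\delta$. Assume this event. Then $\bar F>\alpha-2\gamma$ on $\mathcal T$, and $\mathbf 0\in\mathcal T$ because $\bar F(\mathbf 0)\ge\alpha$.

Suppose that $\mathbf x^0,\dots,\mathbf x^N\in\mathcal T$ are pairwise more than $\varepsilon$ apart. By (10), for all but $(N+1)^2\eta n$ rows, the numbers $\mathbf b_i^{\mathrm T}\mathbf x^l$ are pairwise more than $\eta\varepsilon/6$ apart. In such a row, at most one of them is within $\eta\varepsilon/12$ of $o_i$. Since $K\varepsilon=C_1/2$, for large $C_1$ we get

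$$\sum_{l=0}^Ng(o_i-\mathbf b_i^{\mathrm T}\mathbf x^l)\le1+\frac{576N}{(K\eta\varepsilon)^2}\le1+\gamma.$$

In each remaining row the sum is at most $N+1$. Hence $\sum_l\bar F(\mathbf x^l)\le1+2\gamma$, which contradicts (9).

So $\mathcal T$ contains no such $N+1$ points, and every point of $(\mathbf B^+\mathbf y+\mathbb Q^m)\cap\mathcal T$ is within $\varepsilon$ of the list. These points are dense in the open set $\mathcal T$, which contains $\mathbf 0$. This proves (ii). ∎

### E. The upper bound in (5)

By (6), $s(M,N)\to1$ as $M\to\infty$. We can therefore choose $\delta=\delta(\alpha,v)>0$ such that $s(M,N)-2\delta\ge1-v$ for every $M$ with $s(M,N)>1-v$.

Assume first that $n\ge C_1Mp$. Split the matrix of Lemma 3 into $M$ blocks of $p$ columns, and let $J$ be uniform. This is an $M$-design because $\|\mathbf B\|\le\sqrt n$.

Write $\mathcal L(\mathbf o+\mathbf e)=(\mathbf x^1,\mathbf x^2,\dots)$, where each point has blocks $\mathbf x^l_1,\dots,\mathbf x^l_M\in\mathbb R^p$. This list is independent of $J$. By (i), the observed list $\mathcal L(\mathbf y)$ is obtained from it by adding $\boldsymbol\omega_0$ to block $J$ of every point. The estimator therefore knows every $\mathbf x^l_{-J}$, every difference $\mathbf x^l-\mathbf x^{l'}$, and every candidate $\boldsymbol\omega_0+\mathbf x^l_J$.

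Condition on a value of $\mathbf e$ for which $\|\mathbf x^{l_*}\|\le\varepsilon$ for some index $l_*$. The estimator takes three steps, and outputs zero if any step cannot be carried out.

1. *Label the blocks.* For each $j$, join the indices $l$ and $l'$ when $\|\mathbf x^l_j-\mathbf x^{l'}_j\|\le2\varepsilon$. Let $a^l_j$ be the smallest index in the connected component of $l$. The label vectors $\mathbf a^l$ form a set $\mathcal A\subset[N]^M$ with $|\mathcal A|\le N$. They are known to the estimator and do not depend on $J$.

2. *Predict the missing label.* For each $j\ne J$, find an index $l$ with $\|\mathbf x^l_j\|\le\varepsilon$. Any such index is joined to $l_*$, so this reveals $\mathbf a^{l_*}_{-J}$. Apply the rule of Lemma 1, fixed in advance for each possible $\mathcal A$, to guess $a^{l_*}_J$. The guess is correct with probability at least $s(M,N)$.

3. *Select a candidate.* Take the first $l$ such that $a^l_J$ equals the guess and $\|\mathbf x^l_{-J}\|\le\varepsilon$. Output $\boldsymbol\omega_0+\mathbf x^l_J$.

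If the guess is correct, then $l_*$ qualifies in step 3, so some $l$ is selected. It lies in the component of $l_*$ for block $J$, which gives $\|\mathbf x^l_J\|\le(2N-1)\varepsilon$. Hence $l$ belongs to

$$\Lambda=\{l:\|\mathbf x^l\|\le2N\varepsilon\}.$$

The set $\Lambda$ does not depend on $J$, so

$$\mathbb E_J\sum_{l\in\Lambda}\|\mathbf x^l_J\|^2=\frac1M\sum_{l\in\Lambda}\|\mathbf x^l\|^2\le\frac{4N^3\varepsilon^2}M.$$

We apply Markov's inequality and then remove the conditioning on $\mathbf e$. With probability at least $s(M,N)-2\delta\ge1-v$,

$$\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|^2\le\frac{4N^3C_1^2}{\delta\,M\log(n/(Mp))}.\tag{12}$$

Since $n/(Mp)\ge3$, the right side is at most $C\Delta^2$.

If $n<C_1Mp$, use only $M'=\lfloor n/(C_1p)\rfloor$ matrices. When $n\ge Cp$ with $C=C(\alpha,v)$ large enough, (6) gives $s(M',N)>1-v$. Then (12), applied with $M'$, bounds the squared error by $Cp/n$. This proves Theorem 1. ∎

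## IV. Proof of Theorem 2

### A. Necessity

We construct one outlier vector that correlates with most of the matrices. We may assume that $\alpha\le1/12$, since the bound is otherwise trivial. By equivariance, take $\boldsymbol\omega_0=\mathbf 0$.

Let $a_{ji}$ be the $(i,1)$ entry of $\mathbf D_j$, and let $\varsigma_{ji}\in\{\pm1\}$ be its sign, with $+1$ for zero. Draw independent variables $Z_j\sim\mathcal N(0,1)$ and $U_i$ uniform on $[-3,3]$. With $\tau=12\alpha\le1$ and $L>0$, set

$$z_i=\frac1{\sqrt M}\sum_j\varsigma_{ji}Z_j+U_i,\qquad o_i=L\,\mathrm{sign}(z_i)\,\mathbb I(|z_i|>\tau).$$

Each $z_i-U_i$ is standard Gaussian. By Markov's inequality, with probability at least $0.9$, at least $n/2$ of them lie in $[-2,2]$. Given the $Z_j$, each of these rows has $o_i=0$ independently with probability $4\alpha$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ [19], and $\lfloor2\alpha n\rfloor\ge\alpha n$. Hence $\mathbf o$ is admissible with probability at least $0.45$.

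Fix $j$. If the first column of $\mathbf D_j$ is zero, the set of minimizers under key $j$ is unbounded. Otherwise let $\mu_j$ be the smallest weighted median of the numbers $\varsigma_{ji}z_i$, with weights $|a_{ji}|$. Each of these numbers equals $Z_j/\sqrt M$ plus a term that does not involve $Z_j$. Therefore $\mu_j-Z_j/\sqrt M$ is independent of $Z_j$, and

$$\Pr(|\mu_j|\le\tau)\le\frac{2\tau\sqrt M}{\sqrt{2\pi}}<9.6\,\alpha\sqrt M.\tag{13}$$

Suppose that $J=j$, that $\mu_j>\tau$, and that

$$L\ge\lambda/2+\max_i|e_i|+4r\sqrt{np}.\tag{14}$$

The rows with $o_i=L\varsigma_{ji}$ then carry at least half of the weight. Take a minimizer of norm at most $r$, if there is one, and increase its first coordinate by $3r$.

By (14), these rows remain in the linear part of $\rho$, and each of their losses falls by $3r\lambda|a_{ji}|$. The loss of any other row rises by at most $3r\lambda|a_{ji}|$. The new point is thus also a minimizer, and its norm exceeds $r$. The case $\mu_j<-\tau$ is symmetric.

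The probability of (14) tends to one as $L\to\infty$. By (13), for large $L$, all minimizers have norm at most $r$ with probability at most $9.9\,\alpha\sqrt M$. Conditionally on admissibility, this probability is at most $22\,\alpha\sqrt M$. Some admissible realization of $\mathbf o$ therefore satisfies (a).

### B. Sufficiency

We follow the gradient and curvature argument of [1], [4], with averages taken over the key. Let $3\mathbf B$ be standard Gaussian, let $J$ be uniform, and put $\ell=\lceil\alpha n/2\rceil$. The hypothesis gives $\ell\ge p\sqrt{C_2M}/2$.

Call a key $j$ *good* for a set $S$ of $\ell$ rows if, for every unit vector $\mathbf u$, at least $\ell/2$ indices $i\in S$ satisfy

$$1/6\le|(\mathbf D_j\mathbf u)_i|\le1.\tag{15}$$

For fixed $i$ and $\mathbf u$, (15) has probability greater than $0.6$. By (F2) and the bounded differences inequality, for large $C_2$ a given key fails to be good for $S$ with probability at most $\exp(-\ell/200)$. These events are independent across keys.

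For large $C_2$ we also have $\log M\le\ell/400$. With $t=\lceil800\log(6/\alpha)\rceil$, the probability that some $S$ has $t$ keys that are not good is at most

$$\binom n\ell M^t\exp(-t\ell/200)\le(6/\alpha)^\ell\exp(-t\ell/400)\le1/6.$$

By (F1), we can fix $\mathbf B$ with $\|\mathbf B\|\le\sqrt n$ for which no such $S$ exists.

Fix an admissible $\mathbf o$, and put $\psi_i=\rho'(o_i+e_i)$, so that $|\psi_i|\le4$. For large $C_2$, each of the following three requirements adds at most $v/3$ to the failure probability.

1. At least $\ell$ rows have $o_i=0$ and $|e_i|\le1$. By Chebyshev's inequality this fails with probability at most $8/k$, and $k\ge C_2/v$.

2. The key is good for the set $S$ of the first $\ell$ such rows. This set does not depend on $J$, so the failure probability is at most $t/M$.

3. We have $\|\mathbf D_J^{\mathrm T}\boldsymbol\psi\|\le7n/\sqrt{vM}$. This follows from Markov's inequality, because $\sum_j\|\mathbf D_j^{\mathrm T}\boldsymbol\psi\|^2=\|\mathbf B^{\mathrm T}\boldsymbol\psi\|^2\le16n^2$.

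Assume all three, and consider the points $\boldsymbol\omega_0+r\mathbf u$ with $\|\mathbf u\|=1$ and $0\le r\le1$. The rows of $S$ that satisfy (15) stay in the quadratic part of $\rho$, and all other terms of (2) are convex in $r$. The derivative of (2) with respect to $r$ is therefore at least

$$-\frac{7n}{\sqrt{vM}}+\frac{r\alpha n}{72}.$$

This is positive at $r=505/(\alpha\sqrt{vM})$, which is at most one for large $C_2$. By convexity, no minimizer lies beyond this radius. ∎

## V. Numerical Illustration

Take $\alpha=2^{-10}$, so that about $99.9\%$ of the measurements may be corrupted, and let $n$ be a multiple of $1024$. The table shows the confidence with which a bounded error can be guaranteed. Its entries are evaluated from the theorems, and no simulation is involved.

| Number of matrices $M$ | 5 | 10 | 50 | 100 | 500 |
|---|---|---|---|---|---|
| Best estimator: exact threshold as $n/p\to\infty$ | 0.25 | 0.50 | 0.90 | 0.95 | 0.99 |
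| Huber estimator: upper bound for every design | 0.05 | 0.07 | 0.16 | 0.22 | 0.49 |

With 100 matrices, and hence a seven-bit key, the optimal error tends to zero at any confidence below $95\%$. For every design of that size, suitable outliers make (2) have an arbitrarily distant minimizer with probability at least $78\%$.

## VI. Discussion and Concluding Remarks

A random measurement matrix provides two benefits at very different costs. Passing the classical breakdown point takes a number of matrices that is logarithmic in $1/\alpha$ and independent of $n$ and $p$. Retaining the oracle rate takes order $n/p$ matrices, for any estimator. The Huber estimator attains that rate with the optimal order of matrices, but it needs order $1/\alpha^2$ of them merely to remain bounded. The estimator of Section III does better because it also fits the unused matrices, and so learns which false fits the outliers have prepared.

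Several questions remain. We have not treated the boundary case $1-v=s(M,N)$. The constants in Theorem 1(b), including the required ratio $n/p$, are not optimized in $\alpha$. The estimator uses the Gaussian noise law, and we make no claim about its running time. It would be useful to know whether a polynomial-time method can reach the breakdown point $1-2^{-M}$ as $p$ grows.
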